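# The Sample Complexity of Feature Elimination and Its Application to Large Margin Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rotationally invariant learners, such as L2-regularized large margin classifiers, can need a number of examples linear in the number $n$ of features even when few features matter. The usual remedy is to discard features that look unimportant and train again. We determine how much this remedy can achieve. Our model allows any invariant learner, any rule for scoring a feature, and any number of adaptive rounds on the same data. We show that the sample complexity is $n^{J/(J+1)}$, up to polylogarithmic factors, where $J$ is the number of correlation steps needed to reach all relevant features from those correlated with the label. One round of pruning attains this rate, and further rounds cannot improve the exponent. As a consequence, there is a noise-free large margin problem with $O(\log n)$ relevant features on which every such method needs $n/\mathrm{polylog}(n)$ examples to beat random guessing by a constant, while L1 regularization needs $\mathrm{polylog}(n)$.

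**Keywords:** Classification, feature selection, rotational invariance, recursive feature elimination, sample complexity.

## 1 Introduction

Classifiers for text, gene expression and user activity must often be trained on far fewer examples than there are features. The shortage is worst when the environment changes, because old examples lose their value. In such problems we want the number of examples to grow only logarithmically with the number of irrelevant features.

Ng [15] proved that L1 regularization has this property and that no rotationally invariant algorithm has it. Practitioners nevertheless use invariant algorithms to select features: they train, remove the features with small weights, and continue. Recursive feature elimination [8], backward wrappers [12] and magnitude pruning [5] all follow this plan. Removing a coordinate is not a rotationally invariant operation, so Ng's theorem does not apply to them.

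Shen and Dietterich [16] make the tension explicit. They prove that their L2-regularized large margin learners are rotationally invariant, and they note Ng's objection. They also argue, through mistake bounds and experiments, that these learners select features once small weights are removed. This raises a basic question. Can an invariant learner escape the linear lower bound by removing features?

In this paper, we answer the question for a class of methods that we call *elimination learners*. The answer depends on the *depth* $J$ of the problem. At depth $0$, every relevant feature is correlated with the label, and $O(\log n)$ examples suffice. At depths $1,2,3,\dots$ the sample complexity is
$$n^{1/2},\quad n^{2/3},\quad n^{3/4},\quad\dots$$
up to polylogarithmic factors (Theorem 4.2). Pruning therefore gives a polynomial saving at each fixed depth. At logarithmic depth the saving is at most polylogarithmic, and Ng's exponential separation from L1 regularization returns (Theorem 5.1).

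The main difficulty is adaptivity. Every deletion tells the learner something about all the surviving features, which then cease to be independent. We show that the whole process can be simulated without looking at a large set of irrelevant features, until it has already deleted a relevant one.

This paper is organized as follows. Section 2 defines the model and discusses earlier work. Section 3 proves the lower bound, and Section 4 gives the matching algorithm. Section 5 applies these results to sparse classification and variable screening. We conclude with some open questions.

## 2 Elimination Learners and Irrelevant Features

A learner receives $N$ independent examples $(\mathbf x,y)\in\mathbb R^n\times\{\pm1\}$. The instances are the rows of a matrix $X$, so each feature is a column. We allow $N'\ge0$ *auxiliary rows* of independent standard normal entries to be appended to $X$. These model random initial weights. We count $N+N'$ as the sample size.

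Rotating the feature space preserves exactly the Gram matrix $XX^\top$. An **elimination learner** is a possibly randomized algorithm that works as follows.

1. It receives the labels and the Gram matrix.
2. In round $t$ it chooses any measurable region $R_t\subseteq\mathbb R^{N+N'}$, using everything it has seen. All features whose columns lie in $R_t$ are permanently deleted, and their columns are shown to it. The number of rounds is finite but arbitrary.
3. It predicts the label of a test instance. For this it also receives the norm of the instance and its inner products with the rows of $X$, both computed on the surviving features.

We may assume $R_1\subseteq R_2\subseteq\cdots$. By subtraction, the learner always knows the Gram matrix of the survivors. Its time and memory are unlimited.

Deleting the survivor with the lowest score is a limit of such rounds. We sweep a grid of score values and, to break ties, a grid of values for the first entry of the column. In our hard problems these entries are almost surely distinct. As the grids are refined and extended, the sweep therefore agrees with the exact rule with probability tending to one. Our lower bounds do not depend on the number of rounds, so they apply to the exact rule as well.

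The model contains the standard methods.

- For support vector machines, ridge regression and the L2 algorithms of [16], the weight vector is $X^\top\alpha$, where $\alpha$ is computed from the Gram matrix and labels. The feature with column $v$ has weight $\alpha\cdot v$. Magnitude pruning is thus covered on any schedule, with or without warm starts.
- A backward wrapper scores $v$ by validating an invariant learner on the current Gram matrix minus $vv^\top$.
- A filter such as information gain scores $v$ from the labels alone.
- In a network with $N'$ Gaussian-initialized, fully connected first-layer units trained by gradient descent, the weights leaving an input are linear in its column. Pruning inputs by these weights is covered.

The model excludes methods that bring deleted features back or rescale individual surviving features. In particular, it covers the removal rule of [16] when removal is permanent or is applied to the final classifier. It does not cover the variant in which a zeroed weight may grow again.

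Write $\Sigma=\mathbb E\,\mathbf x\mathbf x^\top$, $\mathbf b=\mathbb E\,y\mathbf x$, $\mathbf u=\Sigma^{-1}\mathbf b$ and $\|\mathbf w\|_\Sigma^2=\mathbf w^\top\Sigma\mathbf w$. A problem is **regular** if

- $0\prec\Sigma\preceq3I$, and $\mathbb E\,e^{\mathbf w\cdot\mathbf x}\le e^{\|\mathbf w\|_\Sigma^2/2}$ for all $\mathbf w$;
- $y=\mathrm{sign}(\mathbf u\cdot\mathbf x)$, and $\Pr(|\mathbf u\cdot\mathbf x|\le t)\le t$ for all $t>0$.

Feature $i$ is *relevant* if $u_i\neq0$. The problem has **$\theta$-depth at most $J$** if every relevant feature belongs to
$$S_{J,\theta}=\Big\{i:\ \max_{0\le j\le J}|(\Sigma^j\mathbf b)_i|\ge\theta\Big\}.$$

For example, suppose that one sensor records a signal plus background noise and a second records the background alone. The second sensor is uncorrelated with the label, yet it is needed to clean up the first. It has depth $1$. A third sensor that is needed only to correct the second has depth $2$.

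Known lower bounds for invariant algorithms [15, 20], including recent ones for noisy labels [19, 7], concern learners that use all the features. Marginal screening works when relevant features are sufficiently correlated with the label [4] and can fail otherwise [6]. A linear SVM can give zero weight to a relevant feature [9], but this does not rule out other learners or scores. Recursive elimination is consistent under suitable assumptions in moderately high dimensions [2]. We know of no published bound that applies to all elimination learners.

Below, $\|\cdot\|$ is the Euclidean or operator norm, and logarithms are natural. We use standard concentration inequalities from [17].

## 3 A Lower Bound for All Elimination Learners

**3.1 The Hard Problems.** Fix $\varepsilon\in(0,1/4)$ and integers $1\le a\le J$. Let $q=2J-1$, and let $P$ be the transition matrix of the simple random walk on the cycle $\{0,\dots,q-1\}$. Let $\Sigma_0$ be the positive multiple of $I-(1-q^{-2})P$ whose largest eigenvalue is $1$. A *block* is a group of $q$ features $\mathbf z\sim N(0,\Sigma_0)$. It determines the standard normal variable
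$$\zeta(\mathbf z)=(\Sigma_0^{-1}\mathbf z)_0\big/\sqrt{(\Sigma_0^{-1})_{00}} .$$

The *tail* of a block is the set of positions at distance at least $a-1$ from position $0$. Let $w$ be the least number of rotations of the tail that cover the cycle. Then $w\le q$, and $w\le2$ if $a=\lceil J/2\rceil$. With the absolute constant $\delta$ of Lemma 3.4 below, put
$$h=\lceil w/(\delta\varepsilon)\rceil,\qquad s=\varepsilon/\sqrt h .$$

The problem $\mathcal H(J,a,\varepsilon)$ has $\lfloor (n-1)/q\rfloor$ independent blocks $\mathbf z_1,\mathbf z_2,\dots$ and one *hub* feature
$$x_*=sY-\frac1{\sqrt h}\sum_{c=1}^h\zeta(\mathbf z_c),$$
where $Y$ is an independent standard normal variable. The label is $y=\mathrm{sign}(Y)$. Fewer than $q$ independent standard normal features pad the total to $n$. The $m$ blocks after the first $h$ are *decoys*.

Throughout this section, $\chi:\mathbb R\to[-1,1]$ is an arbitrary odd measurable function.

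**LEMMA 3.1.** *The problem $\mathcal H(J,a,\varepsilon)$ is regular, $\Sigma\succeq s^2I/(16q^2)$, and $Y=s\,\mathbf e_*^\top\Sigma^{-1}\mathbf x$. The relevant features are the hub and the first $h$ blocks. The $\theta$-depth is at most $J$ for some $\theta>0$ that depends only on $J,a,\varepsilon$. Any predictor $\hat y$ that ignores some relevant feature satisfies $\mathbb E[\hat y\chi(Y)]\le\varepsilon$.*

The proof is in the Appendix. Our main result is the following.

**THEOREM 3.1.** *There is an absolute constant $C$ with the following property. Fix $\varepsilon\in(0,1/4)$, let $n$ be sufficiently large, and let $1\le a\le J\le\log n$. Run any elimination learner on $\mathcal H(J,a,\varepsilon)$ with sample size at most*
$$n^{a/(a+1)}/(\log n)^C,$$
*and give it the training values of $Y$ as well as the labels. Then:*

*(i) With probability at least $1-2\varepsilon$, it deletes a relevant feature or keeps at least $n/4$ features.*

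*(ii) On a test example, $\mathbb E[\hat y\chi(Y)]\le4\varepsilon$. In particular, its expected error is at least $1/2-2\varepsilon$.*

We first develop two tools. The first describes a few columns given the Gram matrix, and the second removes the adaptivity.

**3.2 What a Gram Matrix Reveals.** The next lemma is in the spirit of the finite de Finetti theorems of [3]. The additional point is that the conditional covariance depends analytically on the prior covariance, on a large disc. This will force information to decay along the cycle.

**LEMMA 3.2.** *Let $Z\in\mathbb R^{d\times r}$ have independent columns $N(0,D_i)$, with $D_i$ diagonal and $0\prec D_i\preceq3I$. Let $G\in\mathbb R^{d\times M}$ be an independent standard normal matrix, and let $K=ZZ^\top+GG^\top$. Suppose $d\to\infty$ and $r^2d/M\to0$. Put $\beta=C_0\sqrt{d/M}$ for a suitable absolute constant $C_0$.*

*With probability $1-o(1)$ over $K$, the conditional density of $Z$ is everywhere at most $1+o(1)$ times the density of*
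$$Q=\bigotimes_{i=1}^rN\big(0,V(D_i)\big),\qquad V(D)=D\,\big(I+E(D)D\big)^{-1}.$$
*The matrix function $E$ is determined by $K$ and $M$. It is holomorphic on the complex diagonal matrices with $\|D\|\le1/(20\beta)$, has norm at most $3\beta$ there, and is real symmetric for real $D$.*

The proof is in the Appendix. We note two consequences. The conditional law is within $o(1)$ of $Q$ in total variation. Also $V(D_i)^{-1}=D_i^{-1}+E(D_i)$, so
$$(1-O(\beta))D_i\preceq V(D_i)\preceq(1+O(\beta))D_i. \tag{3.1}$$

**3.3 Removing the Adaptivity.** Add the test instance to $X$ as one more row, for a total of $d=N+1+N'$ rows. Regions ignore the test entry of a column. The data of a decoy block form a $d\times q$ Gaussian matrix. By a fixed linear bijection we identify it with a standard normal vector in $\mathbb R^p$, where $p=dq$.

Let $B$ be a large absolute integer. An *item of level $\ell$* is a standard normal $p\times B^\ell$ matrix, that is, a list of $B^\ell$ decoy blocks. For items $G_1,G_2,\dots$ put $\Gamma=\sum_iG_iG_i^\top$. The Gram matrix of all features in these items is a linear function of $\Gamma$.

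A *probing procedure* has private randomness and acts on independent items of one level. It receives the training values of $Y$. It also receives one $d\times d$ matrix $K$, the Gram matrix of the relevant features together with the features in its items. It adaptively chooses increasing sets $\mathcal D_1\subseteq\mathcal D_2\subseteq\cdots$, and in round $t$ it is shown the items that lie in $\mathcal D_t$. We set $\mathcal D_0=\emptyset$.

Put $\tau_\ell=2^{-\ell-3}$. For a set $\mathcal D$ of level-$\ell$ items, define a set of level-$(\ell+1)$ items by
$$\Phi_\ell(\mathcal D)=\{G:\ \Pr\nolimits_\Theta(G\Theta\in\mathcal D)>\tau_\ell/B\},$$
where $\Theta$ is a uniformly random $B^{\ell+1}\times B^\ell$ matrix with orthonormal columns. The map $\Phi_\ell$ preserves inclusion.

**LEMMA 3.3.** *A probing procedure on $k$ items of level $\ell$ can be simulated by a probing procedure on items of level $\ell+1$. The number of new items is $\mathrm{Binomial}(\lfloor k/B\rfloor,1-\tau_\ell)$ and is determined by private randomness. The simulation probes $\Phi_\ell(\mathcal D_t)$ when the original probes $\mathcal D_t$. It preserves the joint law of the original run and the relevant columns. Each new item stands for $B$ old items, none of which is shown unless the new item is.*

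*Proof.* Divide the old items into groups of $B$. Generate each group as the $B$ consecutive pieces of $GO$, where $G$ is a level-$(\ell+1)$ item and $O$ is an independent uniformly random orthogonal matrix. The pieces have the correct law, and $K$ does not depend on $O$.

We sample $O$ only when it is needed. Let $\pi_t(G)$ be the probability, over a fresh $O$, that some piece of $GO$ lies in $\mathcal D_t$. Give the group an independent uniform threshold $\xi\in(0,1)$. The group stays silent until the first round in which $\pi_t(G)\ge\xi$. At that time we draw $O$, conditioned on some piece lying in $\mathcal D_t$ and none in $\mathcal D_{t-1}$, and we use it from then on.

This gives the correct law by induction on $t$. Condition on all the matrices $G$, the relevant columns and the past. In the original experiment, the matrices $O$ of the silent groups are independent and are conditioned only on their pieces avoiding $\mathcal D_{t-1}$. In the new experiment, their thresholds are independent and uniform on $(\pi_{t-1}(G),1)$. Round $t$ therefore has the same conditional law in both.

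The simulation draws all thresholds in advance. It privately generates the groups with $\xi\le\tau_\ell$ and the fewer than $B$ leftover items, and it adds their Gram matrix to the one it receives. The matrices $G$ of the other groups are its items. If such a $G$ is outside $\Phi_\ell(\mathcal D_t)$, a union bound gives $\pi_t(G)\le\tau_\ell<\xi$, so the group is silent. Otherwise the simulation is shown $G$ and can compute the response. ∎

Revealing a subset in advance is reminiscent of presampling in cryptography [1]. The gain here is that the probed sets shrink doubly exponentially with the level. Let $\ell_*=\lceil\log_{5/4}(2\log n)\rceil$, $L=B^{\ell_*}=(\log n)^{O(1)}$ and $\Phi=\Phi_{\ell_*-1}\circ\cdots\circ\Phi_0$.

**LEMMA 3.4.** *There are absolute constants $B$ and $\delta>0$ such that, for every nondegenerate centered Gaussian measure $\gamma$ on $\mathbb R^p$,*
$$\gamma(\mathcal D)\le2\delta\quad\Longrightarrow\quad\gamma^{\otimes L}(\Phi(\mathcal D))\le n^{-2}.$$

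The proof is in the Appendix. Like the subspace sampling theorem of Klartag and Regev [11], it rests on hypercontractivity.

**3.4 Proof of Theorem 3.1.** Adding unused examples, we may assume that $d-1=\lfloor n^{a/(a+1)}/(\log n)^C\rfloor$. Both $h$ and $q$ are $O(\log n)$. All $o(1)$ terms below are uniform in $J$, $a$ and the learner.

*Step 1: the blind run.* We imitate the learner by a probing procedure on the $m$ decoys. Its set $\mathcal D_t$ consists of the blocks that have a column in $R_t$. It generates the padding features privately, and it acts as if no relevant feature were ever deleted. It agrees with the learner up to and including the first choice of a region that contains a relevant column. Let $A$ be the event that no such region is chosen. On $A$, it also reproduces the prediction.

Apply Lemma 3.3 $\ell_*$ times, and call the blocks in the final items *hidden*. By Chernoff's bound, with probability $1-o(1)$ each level $\ell$ loses at most a fraction $1.5\tau_\ell$ of its groups. Leftover items account for at most $2L$ blocks. Hence the number $m'$ of hidden blocks is at least $m/2\ge n/(4q)$. We fix the private randomness and assume this bound.

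The *blind run* is the run of the final procedure in which every probe is answered by "no items". From now on, $R_t$ and $\mathcal D_t$ refer to the blind run. These sets and its prediction $\hat y^\circ$ are functions of $K$ and the training values of $Y$. The true and blind runs agree until a probed set $\Phi(\mathcal D_t)$ contains an item. We say that a collection of columns is *hit* in the first round in which one of them lies in $R_t$.

*Step 2: relevant tails look like decoy tails.* Single out $h+1$ hidden blocks. Call one the *sentinel* and the others *twins*. Let $U$ be the tail columns of the relevant blocks, and let $U'$ be those of the twins. We claim that
$$\Pr(\text{the sentinel is hit strictly before }U)\le\frac w{h+1}+o(1). \tag{3.2}$$

Express the relevant, twin and sentinel features in an eigenbasis of their covariance. This gives a matrix $Z$ with $r=1+(2h+1)q$ independent columns. The column for eigenvalue $\lambda$ has covariance $D(\lambda)=\mathrm{diag}(\lambda I_{N+1},I_{N'})$.

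Each of the other $M=m'-h-1$ hidden blocks has an $N(0,I_d)$ component along a top eigenvector of $\Sigma_0$. Collect these components in a matrix $G$. Then $K=K'+K''$, where $K'=ZZ^\top+GG^\top$ and $K''$ is independent of $(Z,G)$. For large $C$, Lemma 3.2 applies to $K'$, with $\beta^2=O(dq/n)$.

Put $\rho=1/(20\beta)$ and expand $V(D(\lambda))=\sum_{k\ge0}V_k\lambda^k$. The function has norm at most $2\rho$ on $|\lambda|\le\rho$, so Cauchy's estimate gives $\|V_k\|\le2\rho^{1-k}$. Let $\Pi$ select the first $N+1$ rows. Since $\Pi D(0)=0$, we have $\Pi V_0=0$. The vector of all values of $Y$ is $\mathbf Y=s\Pi X\Sigma^{-1}\mathbf e_*$. Hence, under $Q$, the feature columns $X_i$ satisfy
$$\mathrm{Cov}(X_i,X_j)=\sum_kV_k\,(\Sigma^k)_{ij},\qquad \mathrm{Cov}(\mathbf Y,X_j)=s\sum_k\Pi V_{k+1}\,(\Sigma^k)_{*j}.$$

In the graph of $\Sigma$, the hub is adjacent only to position $0$ of each relevant block. Every column of $U$ is therefore at distance at least $a$ from the hub, and $(\Sigma^k)_{*j}=0$ for such a column when $k<a$. Similarly, the entries of $\Sigma^k$ within $U$ equal the corresponding entries within $U'$ when $k<2a$, because no walk of that length can pass through the hub.

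Since $\|\Sigma\|\le3$, summing the remaining terms shows that the $Q$-covariance matrices of $(\mathbf Y,U)$ and $(\mathbf Y,U')$ differ by $O((60\beta)^a)$ in operator norm in each of at most $(hq+1)^2$ blocks. By (3.1), the second matrix is at least $I/(4q^2)$.

By Pinsker's inequality, two centered Gaussians with covariances $W_1,W_2$ are at total variation distance $O(\|W_2^{-1/2}W_1W_2^{-1/2}-I\|_F)$. The square of our distance is therefore at most
$$(hq)^{O(1)}\,d\,(60\beta)^{2a}\le(\log n)^{O(1)}\,(O(q))^a\,\frac{d^{a+1}}{n^a}=o(1)$$
when $C$ is large. Under $Q$ the sentinel is independent of both vectors. Thus replacing $U$ by $U'$ changes the probability in (3.2) by $o(1)$.

Permuting the hidden blocks, or rotating the positions within one, preserves their law and leaves the blind run unchanged. So each rotation of the sentinel's tail is hit strictly before $U'$ with probability at most $1/(h+1)$. Since $w$ rotations cover the sentinel, (3.2) follows.

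*Step 3: the blind run is correct for long enough.* Let $\mathcal F$ be generated by the relevant columns and the matrix $\Gamma$ of the hidden blocks. The blind run is $\mathcal F$-measurable. Let $t_0$ be the first round with
$$\Pr(\text{sentinel}\in\mathcal D_t\mid\mathcal F)>\delta,$$
and put $t_0=\infty$ if there is none.

Let $\mathcal E\in\mathcal F$ be the event that $t_0<\infty$ and $R_{t_0}$ contains no relevant column. On $\mathcal E$, the sentinel is hit strictly before $U$ with conditional probability more than $\delta$. By (3.2) and the choice of $h$, we get $\Pr(\mathcal E)\le\varepsilon+o(1)$.

Let $\mathcal D^*$ be $\mathcal D_{t_0-1}$, or the last set if $t_0=\infty$. Apply Lemma 3.2 again, this time to $\Gamma$, with dimension $p$, with $Z$ a single final item, and with all $D_i=I$. This is allowed because $L^2p/m'\to0$ for large $C$. With probability $1-o(1)$, there is a centered Gaussian measure $\gamma$ such that each final item has conditional law at most $(1+o(1))\gamma^{\otimes L}$ given $\mathcal F$.

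The conditional law of the sentinel is then within $o(1)$ of $\gamma$, so $\gamma(\mathcal D^*)\le2\delta$. By Lemma 3.4 and a union bound, the conditional probability that some final item lies in $\Phi(\mathcal D^*)$ is at most $2/n$.

Hence, outside an event of probability $\varepsilon+o(1)$, one of two cases holds.

- $t_0<\infty$. The true and blind runs choose the same regions through round $t_0$, and a relevant feature is deleted.
- $t_0=\infty$. The two runs agree throughout, and at least $m'q\ge n/4$ decoy features are never deleted.

This proves (i).

*Step 4: prediction.* Let $A^\circ$ be the event that the blind run hits no relevant column. In both cases above, $\hat y\,1_A=\hat y^\circ1_{A^\circ}$.

Given $K'$ and $K''$, the variable $\hat y^\circ1_{A^\circ}$ is a function of the rows of $Z$ other than the test row. Under the prior, the test value $Y$ is independent of these rows. By (3.1), its correlation under $Q$ with any linear function of them is $O(\beta)$. Their joint Gaussian law is therefore within $O(\beta)$ of the product of its marginals. Since $\chi$ is odd, $\mathbb E[\hat y^\circ1_{A^\circ}\chi(Y)]=o(1)$. It follows that
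$$\mathbb E[\hat y\,1_A\,\chi(Y)]\le2\varepsilon+o(1).$$

The learner's deletions do not depend on the test example, so Lemma 3.1 gives $\mathbb E[\hat y\,1_{A^c}\chi(Y)]\le\varepsilon$. Adding the two bounds proves (ii). ∎

## 4 One Round of Pruning Suffices

Split the sample into $J+2$ batches of size $N_0$. Let $\mathbf v_0$ be the average of $y\mathbf x$ over batch $0$. For $1\le j\le J$, let $\mathbf v_j=\hat\Sigma_j\mathbf v_{j-1}$, where $\hat\Sigma_j$ is the average of $\mathbf x\mathbf x^\top$ over batch $j$. Delete every feature $i$ with $\max_j|v_{j,i}|<\theta/2$. Finally, fit minimum-norm least squares on the survivors using the last batch, and predict with its sign.

We call this the **chain-pruning algorithm**. Each $\mathbf v_j$ equals $X^\top\alpha_j$ with $\alpha_j$ computed from the Gram matrix and labels, so it is an elimination learner. Kong and Valiant [13] used such chains of inner products, together with polynomial approximation, to estimate the best achievable error from a sublinear sample. We apply their idea to individual weights.

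**THEOREM 4.1.** *Fix $J\ge0$ and $\theta>0$, and let $N_0=\lceil C'n^{J/(J+1)}\log n\rceil$ for a large enough $C'=C'(J,\theta)$. Uniformly over regular problems, the chain-pruning algorithm has expected error at most $2\Delta^{2/3}+o(1)$, where $\Delta$ is the minimum of $\|\mathbf w-\mathbf u\|_\Sigma$ over $\mathbf w$ supported on $S_{J,\theta}$.*

*Proof.* Let $\mathbf f_0=\mathbf v_0-\mathbf b$ and $\mathbf f_l=(\hat\Sigma_l-\Sigma)\mathbf v_{l-1}$, so that $\mathbf v_j-\Sigma^j\mathbf b=\sum_{l\le j}\Sigma^{j-l}\mathbf f_l$. Given the earlier batches, each coordinate of $\Sigma^k\mathbf f_l$ is an average of independent centered subexponential variables. By Bernstein's inequality and a union bound, with probability $1-o(1)$,
$$\|\Sigma^k\mathbf f_l\|_\infty\le3^k\sigma\|\mathbf v_{l-1}\|\qquad\text{for all }k,l\le J.$$
Here $\sigma=O(\sqrt{\log n/N_0})$, and we read $\|\mathbf v_{-1}\|$ as $1$. Thus $\|\mathbf v_l\|\le(3+\sigma\sqrt n)\|\mathbf v_{l-1}\|$, and for large $C'$,
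$$\|\mathbf v_j-\Sigma^j\mathbf b\|_\infty\le(J+1)\,\sigma\,(3+\sigma\sqrt n)^J\le\theta/4.$$

The set $S$ of survivors therefore lies between $S_{J,\theta}$ and $S_{J,\theta/4}$. Since $\|\Sigma^j\mathbf b\|\le3^{j+1}$, its size is bounded independently of $n$.

Let $\mathbf u^S$ be the population least squares solution on $S$. It minimizes $\|\mathbf w-\mathbf u\|_\Sigma$ over $\mathbf w$ supported on $S$, so $\|\mathbf u^S-\mathbf u\|_\Sigma\le\Delta$. After whitening, the surviving features have bounded dimension and bounded fourth moments. By Chebyshev's inequality, the fitted vector $\hat{\mathbf w}$ satisfies $\|\hat{\mathbf w}-\mathbf u^S\|_\Sigma\to0$ in probability, uniformly.

For every $t>0$, the error of $\hat{\mathbf w}$ is at most
$$\Pr(|\mathbf u\cdot\mathbf x|\le t)+\Pr(|(\hat{\mathbf w}-\mathbf u)\cdot\mathbf x|\ge t)\le t+\|\hat{\mathbf w}-\mathbf u\|_\Sigma^2/t^2.$$
Optimizing $t$ gives the result. ∎

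The *sample complexity* of a class of problems at error $\varepsilon_0$ is the least sample size with which some elimination learner has expected error at most $\varepsilon_0$ on every problem in the class.

**THEOREM 4.2.** *Fix $J\ge1$ and $\varepsilon_0\in(0,1/2)$. For every sufficiently small fixed $\theta>0$, the regular problems of $\theta$-depth at most $J$ have sample complexity between $n^{J/(J+1)}/(\log n)^C$ and $O(n^{J/(J+1)}\log n)$ for large $n$.*

*Proof.* The upper bound is Theorem 4.1 with $\Delta=0$. The lower bound is Theorem 3.1 with $a=J$ and $2\varepsilon<1/2-\varepsilon_0$, together with Lemma 3.1. ∎

## 5 Application to Sparse Large Margin Classification

**5.1 Comparison with L1 Regularization.** Letting the depth grow slowly extends Ng's lower bound to all elimination learners, at the cost of a polylogarithmic factor.

**THEOREM 5.1.** *Fix $\varepsilon_0\in(0,1/2)$. For large $n$ there is a distribution that is separated with functional margin $1$ by a vector with $O(\log n)$ nonzero weights, and on which:*

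*(i) every elimination learner needs sample size $n/(\log n)^{O(1)}$ to reach expected error $\varepsilon_0$;*

*(ii) an L1-constrained large margin classifier reaches this error with $O(\log^4n)$ examples.*

*Proof.* Take $J=\lfloor\log n\rfloor$, $a=\lceil J/2\rceil$ and $7\varepsilon<1/2-\varepsilon_0$. Then $h=O(1)$ and $n^{a/(a+1)}\ge n/e^2$. Condition $\mathcal H(J,a,\varepsilon)$ on the event $|Y|\ge1$, which has probability more than $0.31$. The vector $\mathbf w=s\Sigma^{-1}\mathbf e_*$ has $hq+1$ nonzero weights and satisfies $y\,\mathbf w\cdot\mathbf x=|Y|\ge1$.

For (i), we may assume that $N$ is large. A learner that sees $4N$ unconditioned examples with their values of $Y$ can extract $N$ conditioned examples with probability $1-o(1)$. Apply Theorem 3.1 with $\chi(Y)=\mathrm{sign}(Y)1\{|Y|\ge1\}$. It gives $\mathbb E[\hat yy\mid|Y|\ge1]\le14\varepsilon$, so the error is at least $1/2-7\varepsilon$.

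For (ii), Lemma 3.1 and $\|\mathbf w\|_\Sigma=1$ give $\|\mathbf w\|\le4q/s$. Hence $\|\mathbf w\|_1=O(\log^{3/2}n)$. The features are uniformly subgaussian, so the L1 ball of this radius has Rademacher complexity $O(\|\mathbf w\|_1\sqrt{\log n/N})$. By the standard margin bound (see [10]), a vector chosen from the ball with margin $1$ on the sample has expected error of at most this order. ∎

**5.2 Well-Conditioned Features.** The exponent can also be described without reference to depth.

**THEOREM 5.2.** *Fix $\varepsilon_0\in(0,1/2)$. There are $c_1,c_2>0$ such that the following holds for every fixed, sufficiently large $\kappa$, every fixed $k\ge c_1\sqrt\kappa$, and large $n$. The regular problems with at most $k$ relevant features and spectrum in $[3/\kappa,3]$ have sample complexity between*
$$n^{1-c_1/\sqrt\kappa}\qquad\text{and}\qquad n^{1-c_2/(\sqrt\kappa\log\kappa)}.$$
*If the rows of $\Sigma$ are also required to have L1 norm at most a fixed $\Lambda\ge c_1$, the lower bound still holds and the upper bound improves to $n^{1-c_2/\sqrt\kappa}$.*

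*Proof.* For the lower bound, use Theorem 3.1 with $a=\lceil J/2\rceil$ and small $\varepsilon$. Then $h$, $1/s$ and the row norms are bounded in terms of $\varepsilon_0$. By Lemma 3.1, we may take $J$ proportional to $\sqrt\kappa$.

For the upper bounds, let $\eta\in(0,1)$. Chebyshev approximation gives a polynomial $f$ of degree $J=O(\sqrt\kappa\log(2/\eta))$ with $|1-\lambda f(\lambda)|\le\eta$ on $[3/\kappa,3]$. Let $H$ be the sum of the absolute values of its coefficients, and put $\bar{\mathbf w}=f(\Sigma)\mathbf b$. Since $\|\mathbf u\|_\Sigma\le1$,
$$\|\bar{\mathbf w}-\mathbf u\|_\Sigma\le\eta,\qquad\|\bar{\mathbf w}-\mathbf u\|\le\eta\sqrt\kappa,\qquad|\bar w_i|\le H\theta\ \text{ for }i\notin S_{J,\theta}.$$

Restricting $\mathbf u$ to $S_{J,\theta}$ gives $\Delta\le\sqrt3(\eta\sqrt\kappa+H\theta\sqrt k)$. Take $\eta$ to be a small multiple of $\kappa^{-1/2}$, then take $\theta$ small, and apply Theorem 4.1.

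Under the row bound, $\|\bar{\mathbf w}\|_1\le H\Lambda^{J+1}\sqrt{k\kappa}$. Restricting $\bar{\mathbf w}$ instead gives $\Delta\le\eta+\sqrt{3H\theta\|\bar{\mathbf w}\|_1}$. Now $\eta$ can be chosen independently of $\kappa$. ∎

**5.3 Variable Screening.** Theorem 3.1(i) also applies to regression, since the learner is given $Y$ and may add noise to it. Take $J=a=1$. The design is Gaussian, and its sparsity, coefficients and condition number do not depend on $n$. Yet with $\sqrt n/(\log n)^C$ examples, any elimination rule that keeps fewer than $n/4$ variables loses a relevant one with probability at least $1-2\varepsilon$. The proof is unchanged, apart from constants, if the hub is scaled to unit variance.

Keeping the largest entries of the minimum-norm least squares solution is such a rule. Theorem 2 of Wang and Leng [18] (arXiv version) asserts that this rule retains all relevant variables, without a marginal correlation condition, when $\log n=o(N/\log N)$ in this setting. That assertion cannot hold as stated.

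## 6 Conclusions and Further Work

Removing features does help a rotationally invariant learner. It lowers the sample complexity from $n$ to about $n^{J/(J+1)}$ at depth $J$. No choice of learner, score or pruning schedule improves this exponent. Logarithmic sample complexity is lost in the worst case at depth $1$, and at logarithmic depth almost nothing is gained.

Three questions remain. First, the exponent $C$ of the logarithm in our lower bound is large, and we have not tried to reduce it. Second, we do not know whether the factor $\log\kappa$ in Theorem 5.2 is needed for dense covariance matrices. Third, the proof relies on deletions being permanent. It would be useful to know how the sample complexity falls when a learner may reinstate a limited number of features, as an online learner in a changing environment would want to do.

## Appendix – Detailed Proofs of the Lemmas

**Proof of Lemma 3.1**

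*Proof.* The spectrum of $\Sigma_0$ lies in $[1/(2q^2),1]$. Let $\mathbf z$ collect the features other than the hub, and write $x_*=sY-\mathbf v\cdot\mathbf z$. Since $\mathbf v\cdot\mathbf z$ has variance $1$, we have $\|\mathbf v\|\le\sqrt2q$.

For $\mathbf w=(w_*,\mathbf w')$ we have $\|\mathbf w\|_\Sigma\le\sqrt2|w_*|+\|\mathbf w'\|\le\sqrt3\|\mathbf w\|$. In the other direction,
$$\|\mathbf w\|_\Sigma^2\ge s^2w_*^2+\|\mathbf w'-w_*\mathbf v\|^2/(2q^2),$$
so $\|\mathbf w\|\le(1+\|\mathbf v\|)|w_*|+\|\mathbf w'-w_*\mathbf v\|\le(4q/s)\|\mathbf w\|_\Sigma$.

The variable $Y$ is linear in $\mathbf x$, and $\mathbb E\,Y\mathbf x=s\mathbf e_*$. This gives the formula for $Y$. It also gives $\mathbf b=\sqrt{2/\pi}\,s\mathbf e_*$ and $\mathbf u\cdot\mathbf x=\sqrt{2/\pi}\,Y$, from which regularity follows.

Up to scale, $\Sigma_0^{-1}$ is the Green function of the random walk killed with probability $q^{-2}$ per step. The time $T$ to reach $0$ from $j$ has mean at most $q^2/4$. Hence
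$$(\Sigma_0^{-1})_{0j}/(\Sigma_0^{-1})_{00}=\mathbb E(1-q^{-2})^T\ge3/4 .$$
In particular, all features of the first $h$ blocks are relevant.

The variable $\zeta(\mathbf z_c)$ is correlated only with position $0$ of its block, and the cycle is odd. So each feature $i$ of these blocks is joined to the hub by a unique shortest path in the graph of $\Sigma$, of some length $j\le J$. Then $(\Sigma^j\mathbf b)_i$ is $b_*$ times the product of the entries along this path, which is nonzero and independent of $n$.

If the hub is ignored, $\hat y$ is independent of $Y$. Suppose instead that position $j$ of a relevant block is ignored. Given the rest of the block, this feature has variance $1/(\Sigma_0^{-1})_{00}$, so $\zeta$ has variance at least $9/16$. Given $Y$ and the other observed features, the hub is thus normal with standard deviation $\sigma\ge3/(4\sqrt h)$, and $Y$ shifts its mean by $sY$. Comparing $Y$ with $-Y$ in total variation gives
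$$\mathbb E[\hat y\chi(Y)]\le\frac{2s\,\mathbb E|Y|}{\sigma\sqrt{2\pi}}\le s\sqrt h=\varepsilon.\qquad∎$$

**Proof of Lemma 3.2**

*Proof.* Put $\nu=M-d-1$. With probability $1-o(1)$, $\|GG^\top-MI\|=O(\sqrt{dM})$ and $\|ZZ^\top\|=O(d+r)$. For a suitable $C_0$ we then have $\|\nu K^{-1}-I\|\le\beta$ and $d/\nu\le\beta^2$. Fix such a $K$.

For complex $|t|\le\beta$, let
$$E_t=\frac{\nu K^{-1}}{1-t}-I,\qquad V_t(D)=D(I+E_tD)^{-1}.$$
Then $\|E_t\|\le3\beta$. If $\|D\|\le1/(20\beta)$, then $\|V_t(D)\|\le1.2\|D\|$, and so
$$|\mathrm{tr}(K^{-1}V_t(D))|\le d\cdot\frac{1+\beta}\nu\cdot\frac{1.2}{20\beta}\le\frac\beta{10}.$$
By Rouché's theorem, the equation
$$t=\mathrm{tr}(K^{-1}V_t(D)) \tag{A.1}$$
has exactly one root $t(D)$ in $|t|<\beta$, and it is simple. The root is holomorphic in $D$ by the implicit function theorem, and it is real for real $D$ by uniqueness. Define $E(D)=E_{t(D)}$ and $t_i=t(D_i)$.

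Let $S=Z^\top K^{-1}Z$. The Wishart density of $W=GG^\top$ is proportional to $\det(W)^{\nu/2}e^{-\mathrm{tr}W/2}$. The conditional density of $Z$, with columns $z_i$, is therefore proportional to
$$\exp\Big(-\tfrac12\sum_iz_i^\top(D_i^{-1}-I)z_i\Big)\det(I-S)^{\nu/2}\,1\{S\prec I\}.$$
Under $Q$, column $i$ has inverse covariance $D_i^{-1}-I+\nu K^{-1}/(1-t_i)$. Put $T=\mathrm{diag}(t_i)$ and $\Xi=(I-T)^{-1/2}(S-T)(I-T)^{-1/2}$. The ratio of the two densities is $F/\mathbb E_QF$, where
$$F=\exp\Big(\tfrac\nu2\big[\log\det(I-\Xi)+\mathrm{tr}\,\Xi\big]\Big)\,1\{\Xi\prec I\}.$$

Since $\log(1-x)+x\le0$, we have $F\le1$. We also have $F\ge1-\nu\|\Xi\|_F^2$. For $\|\Xi\|_F\le1/2$ this follows from $\log(1-x)+x\ge-x^2$ on $|x|\le 1/2$, and otherwise the right side is negative.

By (A.1), $\mathbb E_QS=T$. Moreover,
$$\mathrm{Var}_Q(S_{ij})\le2\,\mathrm{tr}\big(K^{-1}V(D_i)K^{-1}V(D_j)\big)=O(d/\nu^2).$$
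Hence $\mathbb E_QF\ge1-O(r^2d/\nu)=1-o(1)$, and the ratio is at most $1+o(1)$. ∎

**Proof of Lemma 3.4**

*Proof.* We use Nelson's inequality [14] in the following form. If two jointly Gaussian vectors have all canonical correlations at most $\rho$, then events determined by the first and by the second, each of probability $\eta$, occur together with probability at most $\eta^{2/(1+\rho)}$.

Let $\mathcal D^{(0)}=\mathcal D$, $\mathcal D^{(\ell+1)}=\Phi_\ell(\mathcal D^{(\ell)})$ and $\eta_\ell=\gamma^{\otimes B^\ell}(\mathcal D^{(\ell)})$. Let $\Theta,\Theta'$ be independent copies of the matrix in the definition of $\Phi_\ell$. Taking $1/4$-nets of the unit sphere of $\mathbb R^{B^\ell}$ and using concentration on the sphere gives
$$\Pr\big(\|\Theta^\top\Theta'\|>1/3\big)\le2\cdot81^{B^\ell}e^{-B^{\ell+1}/72}.$$
For a large absolute $B$, this is at most $\frac12(\tau_\ell/B)^2$ for all $\ell\ge0$.

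Let $G$ have independent columns with law $\gamma$. Consider the event that $G\Theta$ and $G\Theta'$ both lie in $\mathcal D^{(\ell)}$ and $\|\Theta^\top\Theta'\|\le1/3$. Given any $G\in\mathcal D^{(\ell+1)}$, it has probability at least $\frac12(\tau_\ell/B)^2$. Given $\Theta$ and $\Theta'$, it has probability at most $\eta_\ell^{3/2}$, because the canonical correlations of $G\Theta$ and $G\Theta'$ are the singular values of $\Theta^\top\Theta'$. Thus
$$\eta_{\ell+1}\le2^{2\ell+7}B^2\,\eta_\ell^{3/2}.$$

Choose $\delta\le1/(2e)$ so small that $2^{2\ell+7}B^2(2\delta)^{(5/4)^\ell/4}\le1$ for all $\ell\ge0$. By induction, $\eta_\ell\le(2\delta)^{(5/4)^\ell}$. At $\ell=\ell_*$ this is at most $n^{-2}$. ∎
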